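# Semidefinite Matrix Factorization Is Hard to Approximate within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix factorization expresses a data matrix through inner products of non-negative vectors, and semidefinite factorization replaces these vectors by positive semidefinite matrices. Both are usually computed by alternating methods, and for both it is NP-hard to find the smallest factorization. However, it has been unclear whether one can efficiently find a semidefinite factorization of even twice the optimal size. This paper shows that the semidefinite rank of an $N\times N$ matrix cannot be approximated within $N^{1/36-\epsilon}$ in polynomial time, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The hardness persists when the data have an exact non-negative factorization with $D$ features and the algorithm may use any product of semidefinite cones of total dimension $D^{9/8-\epsilon}$. It also persists under inverse-polynomial relative error. The proof shows that the smallest factorization of a certain distance matrix is governed by the number of bits needed to predict a set of labels.

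## 1 Introduction

Non-negative matrix factorization (NMF) is a standard way to extract features from data. Given a non-negative matrix $Y$, it asks for vectors $a_i,x_j\in\mathbb R^D_{\ge0}$ with $Y_{ij}\approx\langle a_i,x_j\rangle$. *Semidefinite factorization* asks instead for positive semidefinite matrices with $Y_{ij}\approx\mathrm{Tr}(A_iX_j)$, so NMF is its diagonal case. The smallest matrix size that gives an exact factorization is the semidefinite rank, $\mathrm{rank}_{\rm psd}(Y)$. It governs the size of semidefinite programming formulations (Gouveia et al., 2013) and of quantum models for a joint distribution (Jain et al., 2013).

The known efficient algorithms need assumptions. For example, Li & Liang (2017) prove that alternating gradient descent recovers a ground-truth NMF under strong correlations, given moment conditions and a warm start. Such assumptions are justified by the NP-hardness of the exact problem. That justification leaves two ways out: the algorithm might use a larger model than the ground truth, or a richer one. Semidefinite factorization is the natural richer model. As far as we know, no hardness of approximation was known for it, even within a constant factor.

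In this paper, we prove hardness within a polynomial factor. The main obstacle is that the usual lower bounds for NMF, which cover the support of $Y$ by rectangles, fail in the semidefinite model. Indeed, the entrywise square of $Y$ has the same support as $Y$, and its semidefinite rank is at most $\mathrm{rank}(Y)$. We use an information-theoretic lower bound, and match it with a construction.

### 1.1 Contributions

#### 1.1.1 A polynomial gap

Under randomized reductions, it is NP-hard to distinguish $\mathrm{rank}_{\rm psd}(Y)\le N^{2/9+\epsilon}$ from $\mathrm{rank}_{\rm psd}(Y)\ge N^{1/4-\epsilon}$ (Theorem 2). The same gap holds for the smallest semidefinite program that fits between two given polyhedra.

#### 1.1.2 All block structures at once

The easy instances have both a small NMF and a small semidefinite factorization. The hard instances have no small factorization over any product of semidefinite cones (Theorem 4). A single reduction therefore covers linear, second-order cone and semidefinite features, and all their mixtures.

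#### 1.1.3 Semidefinite decoding

A counting argument shows that a factorization of size $S$ carries $O(S^4\log N)$ bits of information about our instances. We show that it can store and retrieve $\Omega(S^4)$ bits. Since the exponents agree, a gap in information becomes a gap in rank.

#### 1.1.4 Robustness to noise

Our matrices have polynomially bounded integer entries, and the lower bound holds for every matrix within spectral distance $1$ of them (Theorem 5).

#### 1.1.5 What remains open

We do not claim that the exponent $1/36$ is optimal, and our reduction is randomized. We rule out arbitrary polynomial enlargement of the model only under a cryptographic assumption (Theorem 6). Our ground-truth features may also be linearly dependent. We do not settle whether extra features remove the need for assumptions when the ground truth has full column rank, as in Li & Liang (2017).

## 2 Related Work

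**Practical algorithms.** Alternating and multiplicative methods have been carried over from NMF to semidefinite factorization (Vandaele et al., 2018; Soh & Varvitsiotis, 2021). They give no guarantee on the size needed to fit the data. Basu et al. (2016) compute approximate factorizations when the size is a fixed constant.

**Theoretical analysis.** Exact NMF is NP-hard (Vavasis, 2009), and Arora et al. (2012) study the dependence of its complexity on $D$. Shitov (2017) proved that computing the semidefinite rank exactly is complete for the existential theory of the reals. Fawzi et al. (2015) survey the area.

Strong lower bounds are known for particular matrices (Lee et al., 2015; OpenAI, 2026b), but these do not address the complexity of estimating the rank. Polynomial inapproximability is known for Boolean rank (Chalermsook et al., 2014), which depends only on the support.

**Ideas used here.** Our proof draws on the following sources.

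- Hirahara (2022) proved that learning short programs is NP-hard, by secret-sharing a label and masking each share with a key. Our samples follow this plan.
- Hrubeš (2020) and Hrubeš & Talebanfard (2023) relate shifted distance matrices to linear programs that separate subsets of the cube. The latter paper shows that a linear program of size $S$ can store $\Omega(S^2)$ labels.
- The counting argument follows Rothvoß (2013) and its semidefinite version by Briët et al. (2015).
- We need a polynomial gap for sparse solutions of linear systems over $\mathbb F_2$. Dinur et al. (2003) obtained an almost-polynomial gap. We recall the polynomial gap, and its proof by Reed–Solomon moments, Hankel matrices and valuations, from OpenAI (2026a). **Lemma 1 is not claimed as new.** Because that attribution is from memory, we give a complete proof.

Our contributions are the semidefinite decoder and the reduction that combines these ingredients into a gap for semidefinite rank.

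## 3 Problem and Definitions

We write $\langle A,X\rangle=\mathrm{Tr}(AX)$ for real symmetric matrices. The norm $\|\cdot\|_2$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\cdot\|_\infty$ is the largest absolute entry. The weight $|w|$ of $w\in\mathbb F_2^n$ is the size of its support.

**Definition 1 (Factorization).** A factorization of $Y$ with *block pattern* $(b_1,\dots,b_t)$ consists of positive semidefinite matrices $A_i,X_j$, block diagonal with these block sizes, such that $Y_{ij}=\langle A_i,X_j\rangle$. Its *size* is $\sum_l b_l$ and its *dimension* is $\sum_l b_l^2$.

The least size of a factorization is $\mathrm{rank}_{\rm psd}(Y)$. The least size with all $b_l=1$ is the non-negative rank $\mathrm{rank}_+(Y)$. The dimension counts the entries used for each row or column, so for NMF it is the number of features. Allowing complex Hermitian factors changes the semidefinite rank by a factor of at most $2$.

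**Definition 2 (Sample matrix).** Let $p_1,\dots,p_N\in\{\pm1\}^d$ have labels $s_1,\dots,s_N\in\{0,1\}$. Their sample matrix at integer scale $K\ge3$ is
$$
Y_{ij}=\begin{cases}K\|p_i-p_j\|_2^2-3&\text{if }s_i=0\text{ and }s_j=1,\\ 0&\text{otherwise.}\end{cases}
$$

In the first case $Y_{ij}=\ell_j(p_i)$, where $\ell_j$ is the affine function
$$
\ell_j(p)=2K\,(d-\langle p,p_j\rangle)-3 .
$$
Note that $\ell_j(p_j)=-3$. The matrix is non-negative unless some point occurs with both labels.

**Definition 3 (Description).** A set $\mathcal K\subseteq\mathbb R^d$ has a *semidefinite description of size $S$* if
$$\mathcal K=\{p:\ \mathsf M(p,v)\succeq0\text{ for some }v\}$$
for an affine map $\mathsf M$ into the symmetric $S\times S$ matrices. The description is *linear* if $\mathsf M$ is diagonal.

Several constraints can be imposed together by taking a direct sum, and their sizes add.

## 4 Reduction

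The reduction starts from the following problem.

**Lemma 1 (Sparse solutions).** *Let $L,g\ge5$ be integers and let $R=64L^3g^2$. Given a 3-CNF formula $\varphi$ with at most $L$ variables and at most $L$ clauses, one can compute in time $\mathrm{poly}(L,g)$ a system $Hw=h$ over $\mathbb F_2$, with $h\neq0$ and $n\le R^2$ unknowns, such that:*

1. *If $\varphi$ is satisfiable, some solution has weight at most $R/2$.*
2. *If $\varphi$ is unsatisfiable, every solution has weight greater than $g^3$.*

Algorithm 1 turns this system into a labeled sample. Here $e_z$ is a standard basis vector, $\mathbf 1$ is an all-ones vector, and $\circ$ is the entrywise product. All draws are uniform and independent.

> **Algorithm 1 (From a formula to a matrix)**
>
> **Input:** a 3-CNF formula $\varphi$ and a constant $\epsilon\in(0,1/100]$.
>
> 1. Let $L\ge5$ bound the numbers of variables and clauses. Set $g=L^{\lceil1/\epsilon\rceil}$, and obtain $R,H,h,n$ from Lemma 1.
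> 2. For each *address* $z=(z_1,z_2)\in[R^2]\times[R]$, draw a *key* consisting of signs $\kappa^z_{u,+1},\kappa^z_{u,-1}\in\{\pm1\}$ for $u\in[n]$.
> 3. For each address $z$, repeat $g^3$ times:
>    - Draw $r\in\{\pm1\}^n$, and a vector $\rho$ over $\mathbb F_2$ indexed by the rows of $H$.
>    - Form the *shares* $m_u=(-1)^{(H^\top\rho)_u}$ and the *masked shares* $c_u=\kappa^z_{u,r_u}m_u$.
>    - Form the point $(2e_{z_1}-\mathbf 1,\ 2e_{z_2}-\mathbf 1,\ c,\ c\circ r)$, padded with ones to length $d=4R^2$.
>    - Add this point to the sample with label $\langle\rho,h\rangle$.
>
> **Output:** the sample matrix $Y$ at scale $K=1200R^{10}$. If it has a negative entry, output $3I$ of the same order instead.

The number of points is $N=R^3g^3$. We record that
$$
N=(4Lg)^9,\qquad R=4L\,N^{2/9},\qquad N^\epsilon\ge L^9. \tag{4.1}
$$
For fixed $\epsilon$, the algorithm runs in polynomial time and outputs non-negative integers bounded by $N^{O(1)}$. Since $L$ is only an upper bound, we may assume that it is sufficiently large.

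## 5 Result for A Simplified Case

We first consider exact factorizations with a single block.

**Theorem 2 (Main, semidefinite rank).** *The output $Y$ of Algorithm 1 satisfies the following.*

1. *If $\varphi$ is satisfiable, then always $\mathrm{rank}_{\rm psd}(Y)\le N^{2/9+\epsilon}$.*
2. *If $\varphi$ is unsatisfiable, then with probability $1-2^{-\Omega(N)}$,*
$$\mathrm{rank}_{\rm psd}(Y)=\Omega\big((N/\log N)^{1/4}\big).$$

*Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm approximates the semidefinite rank within $N^{1/36-\delta}$, for any constant $\delta>0$.*

**Corollary 3.** *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, neither of the following can be done in randomized polynomial time, for any constant $\delta>0$.*

1. *Given a polytope $P$ by at most $N$ vertices and a polyhedron $Q\supseteq P$ by at most $N$ inequalities, approximate within $N^{1/36-\delta}$ the least size of a semidefinite description of a set $\mathcal K$ with $P\subseteq\mathcal K\subseteq Q$.*
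2. *Given a distribution on $[N]\times[N]$, find an interval of length $(1/36-\delta)\log_2N$ that contains the least number of qubits per party needed to generate it by local measurements on a shared state.*

### 5.1 Intuition

Any solution $w$ of $Hw=h$ recovers the label from the shares, because
$$
\prod_{u\in\mathrm{supp}(w)}m_u=(-1)^{\langle\rho,Hw\rangle}=(-1)^{\langle\rho,h\rangle}. \tag{5.1}
$$
To predict the labels at an address, it is therefore enough to store the part of its key on the support of $w$. If $\varphi$ is satisfiable, this takes at most $R$ bits per address, or $R^4$ bits in total. If $\varphi$ is unsatisfiable, we show that every predictor needs $\Omega(N)$ bits, and $N$ is roughly $R^{4.5}$.

A factorization of $Y$ is a predictor in disguise. It gives a convex set that contains the points of label $0$ and satisfies every inequality $\ell_j\ge0$. Such a set excludes the points of label $1$.

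The delicate direction is the converse. Simulating a predictor one gate at a time would give size about $R^4$, while the lower bound in the unsatisfiable case is only about $R^{9/8}$. We therefore need to store the key bits at the full capacity of a semidefinite description.

Two facts make this possible. First, affine maps cost nothing, and an affine map between two spaces of dimension $R^2$ has $R^4$ coefficients. Second, one matrix inequality of size $O(R)$ can multiply sign matrices of order $R$. The affine map selects a table of key bits, and a product selects one column of that table.

### 5.2 Proof Sketch

The upper bound comes from the first of three lemmas.

**Lemma (Decoding, informal).** *If $Hw=h$ has a solution of weight at most $R/2$, then the two label classes are separated, with inverse-polynomial margin, by a set with a semidefinite description of size $O(R)$.*

The set computes (5.1) with three matrix products. By duality, it yields a factorization of $Y$. The lower bound uses the other two lemmas.

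**Lemma (Compression, informal).** *There is a family of $2^{O(D^2\log N)}$ predictors, fixed before the sample is drawn, such that if $Y$ has a factorization of dimension $D$, then one of them fits all labels.*

**Lemma (Expectation, informal).** *If all solutions have weight greater than $g^3$, then a fixed predictor fits all labels with probability at most $(4/5)^N$.*

A union bound gives $D^2\log N=\Omega(N)$. A factorization of size $S$ has dimension at most $S^2$, and the theorem follows. The formal statements are Lemmas 9, 10 and 11.

## 6 More General Results

### 6.1 Result for General Block Patterns

**Theorem 4 (Main).** *The output $Y$ of Algorithm 1 satisfies the following.*

1. *If $\varphi$ is satisfiable, then always $\mathrm{rank}_+(Y)\le N^{4/9+\epsilon}$.*
2. *If $\varphi$ is unsatisfiable, then with probability $1-2^{-\Omega(N)}$, every factorization of $Y$, with any block pattern, has dimension $\Omega(\sqrt{N/\log N})$.*

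For each fixed $b$, the least number of $b\times b$ blocks in a factorization is therefore hard to approximate within $N^{1/18-\delta}$. The case $b=2$ is factorization over three-dimensional second-order cones.

### 6.2 Robustness to Noise

**Theorem 5 (Noise).** *With probability $1-2^{-\Omega(N)}$, the lower bounds in Theorems 2 and 4 hold simultaneously for all $Y'$ with $\|Y-Y'\|_2\le1$.*

*Consequently, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm solves the following problem, for any constant $\delta>0$. The input is an integer $D$ and an $N\times N$ integer matrix $Y$ with polynomially bounded entries and $\mathrm{rank}_+(Y)\le D$. The output is a rational factorization of dimension at most $D^{9/8-\delta}$, with any block pattern, of some $Y'$ with $\|Y-Y'\|_2\le1$.*

### 6.3 Larger Gaps from One-Way Functions

A stronger assumption gives much larger gaps. The next theorem combines our compression lemma with the circuit simulation of Hrubeš (2020) and the argument of Razborov & Rudich (1997).

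**Theorem 6 (Pseudorandom labels).** *If one-way functions exist, then for any constant $\epsilon\in(0,1/8)$, no randomized polynomial-time algorithm distinguishes*
$$\mathrm{rank}_+(Y)\le N^\epsilon\qquad\text{from}\qquad\mathrm{rank}_{\rm psd}(Y)\ge N^{1/4-\epsilon}.$$
*Suppose moreover that some pseudorandom function family with key length $\lambda$ is secure against time $2^{\lambda^\gamma}$, for a constant $\gamma\in(0,1)$. Then $N^\epsilon$ can be replaced by $(\log N)^{O(1)}$.*

Under the second assumption, an NMF with $D$ features cannot be turned efficiently into a semidefinite factorization of size $2^{D^c}$, for some constant $c>0$. In this theorem the entries have polynomial bit length, but need not be polynomially bounded.

## References

- Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.
- Basu, A., Dinitz, M., and Li, X. Computing approximate PSD factorizations. arXiv:1602.07351, 2016.
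- Briët, J., Dadush, D., and Pokutta, S. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.
- Chalermsook, P., Heydrich, S., Holm, E., and Karrenbauer, A. Nearly tight approximability results for minimum biclique cover and partition. *ESA*, 2014.
- Dinur, I., Kindler, G., Raz, R., and Safra, S. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.
- Fawzi, H., Gouveia, J., Parrilo, P., Robinson, R., and Thomas, R. Positive semidefinite rank. *Math. Program.*, 2015.
- Goldreich, O., Goldwasser, S., and Micali, S. How to construct random functions. *J. ACM*, 1986.
- Gouveia, J., Parrilo, P., and Thomas, R. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
- Håstad, J., Impagliazzo, R., Levin, L., and Luby, M. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
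- Hirahara, S. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.
- Hrubeš, P. On $\epsilon$-sensitive monotone computations. *Comput. Complexity*, 2020.
- Hrubeš, P. and Talebanfard, N. On the extension complexity of polytopes separating subsets of the Boolean cube. *Discrete Comput. Geom.*, 2023.
- Jain, R., Shi, Y., Wei, Z., and Zhang, S. Efficient protocols for generating bipartite classical distributions and quantum states. *IEEE Trans. Inf. Theory*, 2013.
- Lee, J., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
- Li, Y. and Liang, Y. Provable alternating gradient descent for non-negative matrix factorization with strong correlations. *ICML*, 2017.
- McCormick, G. Computability of global solutions to factorable nonconvex programs, Part I. *Math. Program.*, 1976.
- OpenAI. Manuscript on polynomial-factor hardness of the closest vector and nearest codeword problems, 2026a. Cited from memory.
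- OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026b.
- Razborov, A. and Rudich, S. Natural proofs. *J. Comput. Syst. Sci.*, 1997.
- Rothvoß, T. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.*, 2013.
- Shitov, Y. The complexity of positive semidefinite matrix factorization. *SIAM J. Optim.*, 2017.
- Soh, Y. S. and Varvitsiotis, A. A non-commutative extension of Lee–Seung's algorithm for positive semidefinite factorizations. *NeurIPS*, 2021.
- Vandaele, A., Glineur, F., and Gillis, N. Algorithms for positive semidefinite factorization. *Comput. Optim. Appl.*, 2018.
- Vavasis, S. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.*, 2009.
- Yannakakis, M. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## A Complete Proofs

**Organization.** Section A.1 proves the upper bounds and Section A.2 proves the compression lemma. Section A.3 derives the main theorems. It uses the expectation lemma from Section A.4 and Lemma 1, which is proved in Section A.5. Section A.6 proves Theorem 6.

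### A.1 Decoding

We begin with the standard passage from descriptions to factorizations (Yannakakis, 1991; Gouveia et al., 2013).

**Lemma 7 (Separation).** *Let $Y$ be a sample matrix at scale $K$, and let $K\eta^2\ge3$. Suppose that $\mathcal K$ has a semidefinite description of size $S$ and contains every point of label $0$. Suppose also that every $p\in\mathcal K$ satisfies*
$$\|p\|_2^2\le d\qquad\text{and}\qquad\|p-p_j\|_\infty\ge\eta\ \text{ whenever }s_j=1.$$
*Then $\ell_j\ge0$ on $\mathcal K$ whenever $s_j=1$, the matrix $Y$ is non-negative, and $\mathrm{rank}_{\rm psd}(Y)\le S+1$. If the description is linear, then $\mathrm{rank}_+(Y)\le S+1$.*

*Proof.* For $p\in\mathcal K$ and $s_j=1$, the norm bound gives
$$\ell_j(p)\ge K\|p-p_j\|_2^2-3\ge0.$$
The rest of the proof uses only this inequality and the fact that $\mathcal K$ contains the points of label $0$. We may assume that such a point exists, since otherwise $Y=0$.

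Let $\mathcal S=\{(p,v):\mathsf M(p,v)\succeq0\}$. Choose a point of $\mathcal S$ at which $\mathsf M$ has maximum rank, and let $\mathcal V$ be the range of $\mathsf M$ there. Averaging with this point shows that the range of $\mathsf M$ lies in $\mathcal V$ throughout $\mathcal S$, and hence throughout the affine hull of $\mathcal S$.

Within this hull, $\mathcal S$ is defined by the strictly feasible constraint $\mathsf M|_{\mathcal V}\succeq0$. Strong semidefinite duality gives $B_j\succeq0$ and $\theta_j\ge0$ such that
$$\ell_j(p)=\langle \mathsf M(p,v)|_{\mathcal V},B_j\rangle+\theta_j\qquad\text{on }\mathcal S.$$
For $s_i=0$, choose $(p_i,v_i)\in\mathcal S$ and set $A_i=\mathsf M(p_i,v_i)|_{\mathcal V}\oplus(1)$. For $s_j=1$, set $X_j=B_j\oplus(\theta_j)$. Set all other factors to zero. This is a factorization of $Y$ of size at most $S+1$.

In the linear case, linear programming duality gives the same identity for $\mathsf M$ itself, with diagonal $B_j$. ∎

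The next lemma implements multiplication. Its linear version is the envelope of McCormick (1976).

**Lemma 8 (Product gate).** *Let $U\in\mathbb R^{a\times b}$ and $V\in\mathbb R^{b\times c}$ be affine functions of some variables. There is a system of constraints, with new variables and an affine output $O\in\mathbb R^{a\times c}$, such that:*

1. *If $U,V$ have entries $\pm1$, the system has a solution with $O=UV$.*
2. *If $U,V$ are entrywise within $\eta\le1$ of sign matrices $U^*,V^*$, every solution has $\|O-U^*V^*\|_\infty\le5b\eta$.*

*The system can be taken semidefinite of size $a+b+c$, or linear of size $4abc$.*

*Proof.* **Semidefinite version.** Let $Z$ be the $(a+c)\times b$ matrix obtained by placing $U$ above $V^\top$, and define $Z^*$ likewise. Let $W$ be a symmetric matrix of order $a+c$, with all diagonal entries equal to $b$ and new variables off the diagonal. Impose
$$
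\begin{pmatrix}I_b&Z^\top\\ Z&W\end{pmatrix}\succeq0, \tag{A.1}
$$
and let $O$ be the upper right $a\times c$ block of $W$. The constraint is equivalent to $E:=W-ZZ^\top\succeq0$.

For part 1, take $W=ZZ^\top$. For part 2, every entry of $Z$ has square at least $1-2\eta$, so the diagonal entries of $E$ are at most $2b\eta$. Since $E\succeq0$, this gives $\|E\|_\infty\le2b\eta$. Moreover,
$$\|ZZ^\top-Z^*Z^{*\top}\|_\infty\le b(2\eta+\eta^2)\le3b\eta .$$
Adding the two bounds proves the claim.

**Linear version.** Introduce variables $o_{ijl}$ with
$$|o_{ijl}-U_{ij}|\le1-V_{jl},\qquad|o_{ijl}+U_{ij}|\le1+V_{jl},$$
and put $O_{il}=\sum_j o_{ijl}$. For part 1, take $o_{ijl}=U_{ij}V_{jl}$. For part 2, use the first constraint when $V^*_{jl}=1$ and the second when $V^*_{jl}=-1$. In both cases $|o_{ijl}-U^*_{ij}V^*_{jl}|\le2\eta$. ∎

**Lemma 9 (Decoding).** *Suppose that $Hw=h$ has a solution of weight at most $R/2$. Then, for every outcome of the random choices, the sample matrix in Algorithm 1 is non-negative and satisfies*
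$$\mathrm{rank}_{\rm psd}(Y)\le12R,\qquad\mathrm{rank}_+(Y)\le18R^2 .$$

*Proof.* Let $J$ be the support of the solution and let $k=|J|$, so $1\le k\le R/2$. For $z_1\in[R^2]$, let $T^{z_1}$ be the $2k\times R$ sign matrix whose column $z_2$ lists the key bits $\kappa^{(z_1,z_2)}_{u,\pm1}$ for $u\in J$.

Write a general $p\in\mathbb R^d$ as $(\alpha,\beta,c,c',\ldots)$, following the layout of the sample points. We define $\mathcal K$ by five groups of constraints.

1. **Norm.** In the linear version, impose $p\in[-1,1]^d$. In the semidefinite version, arrange $p$ as a $2R\times2R$ matrix $Z$ and impose (A.1), with a new matrix $W$ of order $2R$ whose diagonal entries are $2R$. Both versions imply $\|p\|_2^2\le d$, and both admit all sign vectors.

2. **Lookup.** Form the affine expression
$$T=\sum_{z_1\in[R^2]}\frac{1+\alpha_{z_1}}2\,T^{z_1}.$$
Apply a product gate to $T$ and $\beta$, with output $O$, and set $\kappa=(O+T\mathbf 1)/2\in\mathbb R^{2k}$.

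3. **Unmasking.** Apply a product gate to the column $\kappa$ and the row $(c_u,c'_u)_{u\in J}$. Writing square brackets for its output entries, set, for $u\in J$,
$$m_u=\tfrac12\big([\kappa_{u,+1}c_u]+[\kappa_{u,+1}c'_u]+[\kappa_{u,-1}c_u]-[\kappa_{u,-1}c'_u]\big).$$

4. **Squaring.** Apply a product gate to $m$ and $m^\top$, with output $M$.

5. **Parity.** For each odd $i\in\{1,\dots,k\}$, impose
$$
\sum_{u,u'\in J}M_{uu'}-2(k-2i)\sum_{u\in J}m_u+(k-2i)^2\ \ge\ 4. \tag{A.2}
$$

*Exact evaluation.* Take a sample point with address $z$, and evaluate every gate as an exact product. Then $T=T^{z_1}$ and $\kappa=T^{z_1}e_{z_2}$, which is the stored part of the key. Since $c'_u=c_ur_u$, step 3 gives $m_u=\kappa^z_{u,r_u}c_u$, which is the original share. In particular, all inputs to the gates have entries $\pm1$.

Let $i^*$ be the number of $u\in J$ with $m_u=-1$. By (5.1), the parity of $i^*$ is the label. The left side of (A.2) equals
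$$\Big(\sum_{u\in J}m_u-(k-2i)\Big)^2=4(i-i^*)^2 .$$
Therefore every point of label $0$ lies in $\mathcal K$.

*Margin.* Let $\eta=1/(20R^5)$. Suppose that $p\in\mathcal K$ is entrywise within $\eta$ of a point of label $1$. Compare a feasible assignment for $p$ with the exact evaluation at that point. Lemma 8 gives the following entrywise error bounds, in order.

| Quantity | $T$ | $O$ | $\kappa$ | Gate output in step 3 | $m$ | $M$ |
|---|---|---|---|---|---|---|
| Error | $R^2\eta$ | $5R^3\eta$ | $3R^3\eta$ | $15R^3\eta$ | $30R^3\eta$ | $150R^3\eta$ |

Every gate input has error at most $1$, as that lemma requires. The number $i^*$ is now odd, and the exact value of the left side of (A.2) at $i=i^*$ is $0$. Its value at the feasible assignment is thus at most
$$(150+60)k^2R^3\eta\le53R^5\eta<4,$$
a contradiction. Since $K\eta^2=3$, Lemma 7 applies.

*Size.* In the semidefinite version, the five groups have sizes at most $4R$, $2R+1$, $2R+1$, $R+1$ and $R/2$. In the linear version, they have sizes at most $8R^2$, $4R^2$, $4R^2$, $R^2$ and $R/2$. Summing and adding $1$ gives the two bounds. ∎

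### A.2 Compression

**Lemma 10 (Compression).** *There is an absolute constant $C$ with the following property. For all positive integers $d\le D\le N$ and $K\ge3$, there is a family $\mathcal H$ of at most $(NK)^{CD^2}$ functions $\{\pm1\}^d\to\{0,1\}$, depending only on these four numbers, such that the following holds.*

*Let $Y$ be the sample matrix at scale $K$ of any $N$ labeled points. If some $Y'$ with $\|Y-Y'\|_2\le1$ has a factorization of dimension at most $D$, then some $F\in\mathcal H$ satisfies $F(p_i)=s_i$ for all $i$.*

*Proof.* Write $Y'_{ij}=\langle A_i,X_j\rangle$ and let $\Sigma=\sum_iA_i$. Replace
$$A_i\ \text{ by }\ (\Sigma^\dagger)^{1/2}A_i(\Sigma^\dagger)^{1/2},\qquad X_j\ \text{ by }\ \Sigma^{1/2}X_j\Sigma^{1/2},$$
where $\Sigma^\dagger$ is the pseudo-inverse. This keeps the block pattern. It also keeps the inner products, because the range of each $A_i$ lies in the range of $\Sigma$. After the replacement,
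$$0\preceq A_i\preceq I,\qquad\mathrm{Tr}\,X_j=\sum_iY'_{ij}\le4KdN .$$

For $p\in\{\pm1\}^d$ and a matrix $0\preceq A\preceq I$ with the same block pattern, define
$$\Phi(p,A)=\sum_{j:\,s_j=1}\big(\ell_j(p)-\langle A,X_j\rangle\big)^2 .$$
This function distinguishes the labels.

- If $s_i=0$, then $\Phi(p_i,A_i)\le1$, because each row of $Y-Y'$ has Euclidean norm at most $1$.
- If $s_j=1$, then $\Phi(p_j,A)\ge(3+\langle A,X_j\rangle)^2\ge9$ for every such $A$.

Now $\Phi$ is a quadratic polynomial in at most $d+D\le2D$ variables, each lying in $[-1,1]$. It has at most $9D^2$ coefficients, each of absolute value $(NK)^{O(1)}$. Round these to multiples of $1/(9D^2)$, and call the result $\widetilde\Phi$. Then $|\widetilde\Phi-\Phi|\le1$ on the domain.

Define $F(p)=0$ if $\min_A\widetilde\Phi(p,A)\le2$, and $F(p)=1$ otherwise. By the two properties above, $F$ fits all labels.

The function $F$ is determined by the block pattern and by $\widetilde\Phi$. There are at most $2^D$ patterns and $(NK)^{O(D^2)}$ rounded polynomials within the coefficient bound. Let $\mathcal H$ consist of the functions defined by all these choices. ∎

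### A.3 Proof of the Main Theorems

*Proof of Theorems 2, 4 and 5.* Suppose that $\varphi$ is satisfiable. By Lemmas 1 and 9, the sample matrix is non-negative, so it is the output. By (4.1) and $L\ge5$,
$$\mathrm{rank}_{\rm psd}(Y)\le48L\,N^{2/9}\le N^{2/9+\epsilon},\qquad\mathrm{rank}_+(Y)\le288L^2N^{4/9}\le N^{4/9+\epsilon}.$$

Suppose that $\varphi$ is unsatisfiable. If the output is $3I$, then every $Y'$ within spectral distance $1$ has rank $N$, so its factorizations have dimension at least $N$. It remains to treat the sample matrix.

Let $D_0=\lfloor c_0\sqrt{N/\log N}\rfloor$ for a small absolute constant $c_0>0$. For large $N$,
$$d=4R^2\le N^{4/9+\epsilon}\le D_0\le N.$$
Since $K=N^{O(1)}$, we can choose $c_0$ so that the family $\mathcal H$ of Lemma 10, with $D=D_0$, has at most $(9/8)^N$ members. This family does not depend on the random choices.

By Lemmas 1 and 11, the probability that some member of $\mathcal H$ fits all labels is at most
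$$(9/8)^N(4/5)^N=(9/10)^N.$$
Outside this event, no $Y'$ with $\|Y-Y'\|_2\le1$ has a factorization of dimension at most $D_0$. In particular, none has a factorization of size at most $\sqrt{D_0}$.

The approximation factor in Theorem 2 follows from $1/4-2/9=1/36$, by taking $\epsilon<\delta$.

For the last assertion of Theorem 5, we may assume $\delta<1/8$. Choose $\epsilon$ with $(4/9+\epsilon)(9/8-\delta)<1/2$. Run the supposed algorithm, within its time bound, on $Y$ and $D=\lfloor N^{4/9+\epsilon}\rfloor$. Accept if it returns a factorization with the required dimension and error. This check consists of exact semidefiniteness tests on rational matrices, so it takes polynomial time. Since $D^{9/8-\delta}\le D_0$ for large $N$, the procedure decides satisfiability with bounded error. ∎

*Proof of Corollary 3.* For part 1, let $P$ be the convex hull of the points of label $0$, and let
$$Q=\{p:\ell_j(p)\ge0\text{ whenever }s_j=1\}.$$
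If $P\not\subseteq Q$, then the sample matrix has a negative entry, and $\varphi$ is unsatisfiable. Otherwise $(P,Q)$ is a valid instance.

When $\varphi$ is satisfiable, the set built in Lemma 9 lies between $P$ and $Q$ and has a description of size at most $12R$. In all cases, the proof of Lemma 7 shows that a set between $P$ and $Q$ needs size at least $\mathrm{rank}_{\rm psd}(Y)-1$. Theorem 2 gives the gap.

For part 2, normalize $Y$ to sum to $1$. The number of qubits in question is the ceiling of the base-two logarithm of the complex semidefinite rank (Jain et al., 2013). This rank lies between $\mathrm{rank}_{\rm psd}(Y)/2$ and $\mathrm{rank}_{\rm psd}(Y)$, so Theorem 2 applies.

In both parts, the degenerate case $Y=0$ can be answered "satisfiable", since it has probability $2^{-\Omega(N)}$ for an unsatisfiable formula. ∎

### A.4 Expectation Lemma

**Lemma 11 (Expectation).** *Suppose that every solution of $Hw=h$ has weight greater than $\Gamma:=g^3$. Then a fixed function $F:\{\pm1\}^d\to\{0,1\}$ fits all $N$ labels in Algorithm 1 with probability at most $(4/5)^N$.*

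*Proof.* Fix an address, and write $\kappa$ for its key. At this address, $(-1)^F$ is a function $f(r,c)$. Expand it in the variables $c$:
$$f(r,c)=\sum_{w\in\mathbb F_2^n}\widehat f_r(w)\prod_{u\in\mathrm{supp}(w)}c_u,\qquad\sum_w\widehat f_r(w)^2=1 .$$
Its correlation with the label, given the key, is
$$\mathrm{cor}(\kappa)=\mathbb E_{r,\rho}\big[f(r,c)(-1)^{\langle\rho,h\rangle}\big].$$
Substitute $c_u=\kappa_{u,r_u}(-1)^{(H^\top\rho)_u}$. The expectation $\mathbb E_\rho(-1)^{\langle\rho,Hw+h\rangle}$ is $1$ if $Hw=h$ and $0$ otherwise. Writing $r_w$ for the restriction of $r$ to the support of $w$, we obtain
$$
\mathrm{cor}(\kappa)=\sum_{w:\,Hw=h}\ \sum_{\xi\in\{\pm1\}^{\mathrm{supp}(w)}}2^{-|w|}\,\mathbb E\big[\widehat f_r(w)\,\big|\,r_w=\xi\big]\prod_{u\in\mathrm{supp}(w)}\kappa_{u,\xi_u}.
$$
Distinct pairs $(w,\xi)$ give distinct multilinear monomials in the $2n$ independent key bits. By orthogonality and Jensen's inequality,
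$$
\begin{aligned}
\mathbb E_\kappa\,\mathrm{cor}(\kappa)^2&=\sum_{w:\,Hw=h}\sum_\xi4^{-|w|}\,\mathbb E\big[\widehat f_r(w)\,\big|\,r_w=\xi\big]^2\\
&\le\sum_{w:\,Hw=h}2^{-|w|}\,\mathbb E_r\big[\widehat f_r(w)^2\big]\ \le\ 2^{-\Gamma}.
\end{aligned}
$$
Hence $\mathrm{cor}(\kappa)>1/2$ with probability at most $4\cdot2^{-\Gamma}$.

For any other key, the $\Gamma$ examples at this address are independent, and $F$ fits each with probability at most $3/4$. So $F$ fits all of them with probability at most
$$4\cdot2^{-\Gamma}+(3/4)^\Gamma\le(4/5)^\Gamma,$$
where we used $\Gamma\ge125$. The $R^3$ addresses are independent and $N=R^3\Gamma$, which completes the proof. ∎

### A.5 Sparse Solutions

This section proves Lemma 1; see Section 2 for the origin of the argument. The notation is local to this section.

**The system.** Let $q$ be the power of two with $8L^2g^2\le q<16L^2g^2$, and let $t=2Lg^2$. Choose distinct elements $a_1,\dots,a_L\in\mathbb F_q$, and let $P$ be the set of the remaining elements.

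A *type* $\tau$ is either the symbol $0$ or a pair $(C,\beta)$, where $C$ is a clause and $\beta$ is a satisfying assignment to its variables. There is an unknown $w_{\tau,a,b}\in\mathbb F_2$ for each type $\tau$, each $a\in P$ and each $b\in\mathbb F_q$. Thus $n\le(8L+1)q^2\le R^2$.

We impose four conditions, with the convention $0^0=1$.

1. For every $a\in P$, $\ \sum_bw_{0,a,b}=1$.
2. For every clause $C$ and all $a,b$, $\ w_{0,a,b}=\sum_\beta w_{(C,\beta),a,b}$.
3. For every $\tau$ and $0\le j\le t$, the function $a\mapsto\sum_bw_{\tau,a,b}\,b^j$ agrees on $P$ with a polynomial $\mu_{\tau,j}\in\mathbb F_q[x]$ of degree at most $Lj$.

These polynomials are unique because $|P|>Lt$. Let $\mathbb K$ be an algebraic closure of $\mathbb F_q(x)$. Define a $\mathbb K$-linear functional $\mu_\tau$ on the polynomials in $\mathbb K[y]$ of degree at most $t$ by $\mu_\tau(y^j)=\mu_{\tau,j}$. The last condition is:

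4. For every $\tau=(C,\beta)$, every variable $i$ of $C$ and $0\le j\le t$, the polynomial $\mu_\tau\big((y-\beta_i)^j\big)$ is divisible by $(x-a_i)^j$.

Interpolation and taking remainders are linear operations. The four conditions therefore form a system $Hw=h$ over $\mathbb F_2$, computable in time $\mathrm{poly}(L,g)$. Condition 1 gives $h\ne0$.

**Completeness.** Let $\sigma$ satisfy $\varphi$, and choose $Q\in\mathbb F_q[x]$ of degree less than $L$ with $Q(a_i)=\sigma_i$. Call the types $0$ and $(C,\sigma|_C)$ *active*. Set $w_{\tau,a,b}=1$ exactly when $\tau$ is active and $b=Q(a)$.

Then $\mu_\tau(f)=f(Q)$ for active types, and $\mu_\tau=0$ for the others. All four conditions hold, and $|w|\le(L+1)q\le R/2$.

**Soundness.** Let $w$ be a solution with $|w|\le g^3$. We construct a satisfying assignment.

Let $P'$ be the set of $a\in P$ for which at most $g$ of the entries $w_{\tau,a,b}$ are non-zero. Then
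$$|P'|\ge q-L-g^2>3L^2g^2\ge L(g^2+t). \tag{A.3}$$

**Claim 12.** *For each type $\tau$ there is a non-zero $G_\tau\in\mathbb K[y]$ of degree at most $g$, with $\deg G_0\ge1$, such that:*

*(a) The functional $\mu_\tau$ vanishes on all multiples of $G_\tau$ of degree at most $t$.*

*(b) For each root $\alpha$ of $G_\tau$, there is $E\in\mathbb K[y]$ of degree less than $g$ with*
$$\mu_\tau(fE)=f(\alpha)\qquad\text{whenever }\deg f\le t-g .$$
*Every coefficient of $E$ has the form $\Delta^{-1}\sum_{l<g}\pi_l\alpha^l$, where $\pi_l\in\mathbb F_q[x]$ and $\Delta\in\mathbb F_q[x]$ is non-zero of degree at most $Lg^2$.*

*Proof.* Drop the subscript $\tau$. Let $S_a=\{b:w_{\tau,a,b}=1\}$, so that $\mu_j(a)=\sum_{b\in S_a}b^j$. Let $k=\max_{a\in P'}|S_a|\le g$. For type $0$, condition 1 gives $k\ge1$.

Let $\mathsf H=(\mu_{i+l})_{0\le i,l<k}$ and $\Delta=\det\mathsf H$, with $\Delta=1$ if $k=0$. Then $\deg\Delta\le Lk(k-1)\le Lg^2$. At a point $a\in P'$ with $|S_a|=k$, we have $\mathsf H(a)=VV^\top$ for an invertible Vandermonde matrix $V$. Hence $\Delta\ne0$.

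Define
$$
G(y)=\det\begin{pmatrix}\mu_0&\mu_1&\cdots&\mu_k\\ \vdots&\vdots&&\vdots\\ \mu_{k-1}&\mu_k&\cdots&\mu_{2k-1}\\ 1&y&\cdots&y^k\end{pmatrix}.
$$
It has degree $k$ in $y$, with leading coefficient $\Delta$.

For $0\le j\le t-k$, the value $\mu(y^jG)$ is the same determinant with last row $(\mu_j,\dots,\mu_{j+k})$. This is a polynomial in $x$ of degree at most $L(k^2+j)$. At each $a\in P'$, the underlying matrix equals
$$\sum_{b\in S_a}(1,b,\dots,b^{k-1},b^j)^\top(1,b,\dots,b^k),$$
which has rank at most $k$. The determinant thus vanishes on $P'$, and by (A.3) it is the zero polynomial. This proves (a).

For (b), let $E$ have coefficient vector $\mathsf H^{-1}(1,\alpha,\dots,\alpha^{k-1})^\top$. By Cramer's rule, its coefficients have the stated form. By construction, $\mu(y^iE)=\alpha^i$ for $i<k$.

Given $f$, write $f=f_1G+f_0$ with $\deg f_0<k$. The polynomial $f_1GE$ has degree at most $t$, so (a) gives
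$$\mu(fE)=\mu(f_0E)=f_0(\alpha)=f(\alpha).\qquad∎$$

Fix a root $\alpha\in\mathbb K$ of $G_0$. For each variable $i$, fix an extension $v_i$ to $\mathbb K$ of the valuation on $\mathbb F_q(x)$ given by the order of vanishing at $a_i$.

**Claim 13.** *For every clause $C$, there is a type $(C,\beta)$ with $v_i(\alpha-\beta_i)>0$ for all variables $i$ of $C$.*

*Proof.* Let $f=\prod_\beta G_{(C,\beta)}$, which has degree at most $8g\le t-g$. Let $E_0$ be given by Claim 12(b) for type $0$ and the root $\alpha$. By condition 2 and Claim 12(a),
$$f(\alpha)=\mu_0(fE_0)=\sum_\beta\mu_{(C,\beta)}(fE_0)=0 .$$
So $\alpha$ is a root of $G_\tau$ for some $\tau=(C,\beta)$. Let $E$ be given by Claim 12(b) for this type and $\alpha$.

Suppose that $u:=v_i(\alpha-\beta_i)\le0$ for a variable $i$ of $C$. Then $v_i(\alpha)\ge u$, so every coefficient of $E$ has valuation at least $gu-Lg^2$. The same bound holds for the coefficients of $E$ in powers of $y-\beta_i$, because this change of basis is defined over $\mathbb F_2$.

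Put $e=Lg^2+g\le t-g$. By Claim 12(b),
$$(\alpha-\beta_i)^e=\mu_\tau\big((y-\beta_i)^eE\big).$$
The left side has valuation $eu$. By condition 4, the right side has valuation at least $e+gu-Lg^2=g+gu$. Hence $(e-g)u\ge g>0$, contradicting $u\le0$. ∎

The inequalities $v_i(\alpha)>0$ and $v_i(\alpha-1)>0$ cannot both hold, since $v_i(1)=0$. The local assignments from Claim 13 therefore agree on shared variables, and together they satisfy $\varphi$. This proves Lemma 1. ∎

### A.6 Pseudorandom Labels

*Proof of Theorem 6.* If one-way functions exist, there is a polynomial-time keyed family of functions $\{0,1\}^\lambda\to\{0,1\}$ that no randomized polynomial-time oracle algorithm distinguishes from a random function (Håstad et al., 1999; Goldreich et al., 1986). For each key, the function has a circuit with at most $S=\lambda^{O(1)}$ AND and NOT gates. We may take $S\ge\lambda$.

Given an oracle, fix all but $d$ of its input bits. Label all $N=2^d$ points of $\{\pm1\}^d$ by its values, and form the sample matrix at scale $K=3\cdot16^S$. The points are distinct, so this matrix is non-negative.

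*Keyed oracle.* Encode true as $-1$. Negation is then affine, and the AND of $u$ and $v$ is $(1+u+v-uv)/2$. Define $\mathcal K$ by the constraint $p\in[-1,1]^d$, a linear product gate for each AND, and the constraint that the output is at least $1$. It contains every point of label $0$.

By Lemma 8, each gate multiplies the largest error so far by at most $4$. Within distance $\eta=4^{-S}$ of a point of label $1$, the output is therefore at most $0$, so $\mathcal K$ contains no such point. Lemma 7 gives
$$\mathrm{rank}_+(Y)\le2d+4S+2=O(S).$$

*Random oracle.* A fixed function fits all labels with probability $2^{-N}$, and $\log(NK)=O(S)$. For the choices of $d$ below, Lemma 10 applies with $D$ a small constant multiple of $\sqrt{N/S}$. A union bound gives
$$\mathrm{rank}_{\rm psd}(Y)=\Omega\big((N/S)^{1/4}\big)$$
with probability $1-2^{-\Omega(N)}$.

For the first assertion, take $d=\lceil C'\log_2\lambda\rceil$, with the constant $C'$ so large that $S=o(N^\epsilon)$. A polynomial-time algorithm for the gap problem would then distinguish the two oracles in time $\mathrm{poly}(\lambda)$.

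For the second assertion, take $d=\lceil\lambda^{\gamma/2}\rceil$. Then $S=(\log N)^{O(1)}$, and the distinguisher would run in time $2^{O(\lambda^{\gamma/2})}$. In each case this contradicts the assumed security. ∎
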